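\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Limits of First-Stage Selection for IV-LASSO\\ with Two Endogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Navjeevan, and Salahub (2026) show that, with one endogenous regressor, a feasible criterion finds the best of a fixed list of IV-LASSO first stages, up to vanishing relative error in second-order risk. We show that with two endogenous regressors this can be impossible for every criterion. We impose their conditions equation by equation: homoskedastic Gaussian errors, strong identification, approximate sparsity, a noise-dominating penalty, and partial beta-min. At sparsity $s$, the scaled, truncated total mean squared error contains a cross-equation term that can have either sign and be of order $\sqrt{s/n}$. When $s\to\infty$ and $s^2\log n/n\to0$, the best attainable relative regret is of order $\min\{1,\,s^{-1/2}+\sqrt{nq}/s^2\}$, where $q\le s$ bounds the size of mutually orthogonal groups of dictionary columns. Consistent selection is therefore possible if and only if $s\gg n^{1/3}$ for unrestricted dictionaries, and if and only if $s\gg n^{1/4}$ for orthonormal ones. Adding one term to the criterion attains the bound. With one regressor, the original rule is rate optimal when $s\gg\log^2n$, and its restriction $\log(p/s)=o(s)$ on the dictionary size $p$ can be dropped.
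\end{abstract}

\section{Introduction}

A researcher who fits an instrumental variables (IV) first stage by LASSO must pick a dictionary and a penalty. First-order theory offers no guidance, because all sufficiently accurate fits give the same limiting distribution (Belloni et al., 2012). Ma, Navjeevan, and Salahub (2026), henceforth MNS, answer the question for one endogenous regressor. They show that the second-order risk of IV-LASSO is the sum of an approximation cost and a complexity cost. They also give a feasible criterion whose minimizer is asymptotically as good as the best candidate in a fixed list.

This paper asks how far that guarantee extends. For least-squares first stages, the number of endogenous regressors makes little difference, and the criterion of Donald and Newey (2001) allows several. For LASSO first stages it is decisive. With two endogenous regressors, each satisfying every condition of MNS, there are ranges of sparsity in which no rule can find the best candidate. This is so even when the list consists of one orthonormal dictionary and two penalties, and even when the rule is told the structural parameter and the error covariance. Table~\ref{tab:rates} gives the exact rates.

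\begin{table}[ht]
\centering
\caption{Best attainable relative regret at sparsity $s$.}
\label{tab:rates}
\smallskip
\begin{tabular}{clcc}
\toprule
Regressors & Dictionaries & Regret & Vanishes if and only if\\
\midrule
1 & unrestricted & $s^{-1/2}$ & always\\
2 & orthonormal & $s^{-1/2}+\sqrt n/s^2$ & $s\gg n^{1/4}$\\
2 & orthogonal groups of size $q\le s$ & $s^{-1/2}+\sqrt{nq}/s^2$ & $s^4\gg nq$\\
2 & unrestricted & $\sqrt{n/s^3}$ & $s\gg n^{1/3}$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.93\linewidth}{\footnotesize\emph{Notes:} Rates are capped at one and hold under Assumptions~\ref{a:gauss}--\ref{a:betamin}. The lower bounds require $s^2\log n/n\to0$ and, in the first row, $s/\log^2n\to\infty$.}
\end{table}

The difference comes from a third term in the risk. The overfitting bias of IV-LASSO is proportional to the number of selected instruments. That number is random, so the bias can covary with the first-order estimation error. With one regressor the covariance is negligible, because the optimal instrument lies almost entirely in the span of the selected columns. With two, instruments that are strong for one regressor may be marginal for the other. The noise in those instruments then drives both the first-order error and the selection. The resulting term can be of order $\sqrt{s/n}$, whereas the complexity cost is of order $s^2/n$. It can also be negative, so that IV-LASSO has lower risk than the first-order efficiency bound.

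The lower bound shows that this term can be too sensitive to the first stage to be estimated. We construct a dictionary in which a single column acts as a gate. While that column is unselected, a group of $q-1$ marginal instruments contributes order $\sqrt{q/n}$ to the risk. Once it is selected, the contribution disappears. A change in the first stage that the data cannot reliably detect moves the selection probability of the gate by a constant.

The matching upper bound adds to the MNS criterion a sample analogue of the third term, computed from pilot residuals. Its analysis needs a bound of order $s$ on the variance of the LASSO effective dimension. The general bound of Bellec and Zhang (2021), on which MNS rely, has an additional factor $\log(p/s)$. We remove that factor under the conditions of MNS, which also removes one of their assumptions.

Our results belong to the literature that chooses instruments by higher-order risk (Nagar, 1959; Donald and Newey, 2001; Okui, 2011; Carrasco, 2012). From MNS we take the framework and the idea of combining the LASSO geometry of Tibshirani and Taylor (2012) with second-order Stein identities. MNS mention in a footnote an extension to several regressors that is available on request. We have not seen it, and nothing here contradicts a theorem in their paper. The lower bound uses Le Cam's two-point method (Tsybakov, 2009). Its closest antecedent is Leeb and P\"otscher (2006), who show that the risk of shrinkage estimators cannot be estimated uniformly consistently near a threshold. In our problem the analogous obstruction is absent with one regressor, and with two it vanishes at a sparsity level that depends on the dictionary.

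Section~\ref{s:model} sets up the problem, Section~\ref{s:results} states the results, and Section~\ref{s:example} works through an example. All proofs are in the appendix.

\emph{Notation.} We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C$ do not depend on $n$ and may change between lines. We write $a_n\asymp b_n$ if the ratio is bounded above and away from zero, and $a_n\gg b_n$ if it diverges. Inequalities are asserted for all large $n$.

\section{Model and Setup}
\label{s:model}

There is a fixed number $G$ of endogenous regressors, and we condition on the instruments. In stacked form,
\[
y=X\beta+\eps,\qquad X=\Pi+V,
\]
where $X,\Pi,V\in\R^{n\times G}$ have columns $x_g,\Pi_g,v_g$ and $\Pi$ is nonrandom.

\begin{assumption}[Gaussian Sampling]
\label{a:gauss}
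The rows of $(\eps,V)$ are independent $N(0,\Omega)$, with $\Omega$ fixed and nonsingular. Each $\sigma_{\eps g}:=\Cov(\eps_i,v_{ig})$ is nonzero. The eigenvalues of $H:=\Pi'\Pi/n$ are bounded above and away from zero.
\end{assumption}

Write $\sigma_\eps^2$ and $\sigma_g^2$ for the error variances, $P_\Pi$ for the projection onto the columns of $\Pi$, and $M_\Pi=I-P_\Pi$.

\subsection{Candidates and Their Estimators}

The list contains a fixed number $J$ of candidates. Candidate $c$ assigns to equation $g$ a nonrandom dictionary $Z_{cg}\in\R^{n\times p_{cg}}$ and penalty $\lambda_{cg}$. The fit is $\hPi_{cg}=Z_{cg}\widehat\pi_{cg}$, where
\[
\widehat\pi_{cg}\in\arg\min_\pi\Big\{\frac1{2n}\|x_g-Z_{cg}\pi\|^2+\lambda_{cg}\|\pi\|_1\Big\}.
\]
The equicorrelation set consists of the columns whose inner product with $x_g-\hPi_{cg}$ has absolute value $n\lambda_{cg}$. Let $P_{cg}$ be the projection onto their span. Its rank $d_{cg}$ is the effective dimension, and $\bar d_{cg}:=\E[d_{cg}]$. Collecting the fits in $\hPi_c\in\R^{n\times G}$, the IV-LASSO estimator is
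\[
\widehat\beta_c=(\hPi_c'X)^{-1}\hPi_c'y,
\]
with $\widehat\beta_c=0$ if the inverse does not exist.

\subsection{Excess Risk}

Since IV estimators need not have moments, we truncate the loss and define
\begin{equation}
\label{e:Q}
\bar Q_c:=n\E\big[\min\{\|\widehat\beta_c-\beta\|^2,1\}\big]-\sigma_\eps^2\tr(H^{-1}).
\end{equation}
MNS instead use the excess approximate mean squared error (AMSE) obtained from a Nagar expansion. The two notions differ by no more than the remainder in Theorem~\ref{t:expansion} (see the end of Appendix~\ref{app:expansion}), so all our results hold for either. As in MNS, a rule $\widetilde c$ is judged by $\bar Q_{\widetilde c}$, the excess risk of the candidate that it names. We make no claim about the risk of the post-selection estimator $\widehat\beta_{\widetilde c}$.

\section{Main Results}
\label{s:results}

We expand the excess risk (Theorem~\ref{t:expansion}), bound the regret of every rule from below (Theorem~\ref{t:lower}), and give a rule that attains the bound (Theorem~\ref{t:upper}).

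\subsection{Conditions on the First Stages}

The next two assumptions apply to each pair $(c,g)$, whose subscripts we omit. The constants are common to all pairs. Write $\Pi_g=Z\pi^0+\xi$, where $\pi^0$ has support $\mathcal S$ of size $s\ge1$. Fix $c_\lambda>1$ and let $L_\lambda=(c_\lambda+1)/(c_\lambda-1)$.

\begin{assumption}[Sparse First Stages]
\label{a:sparse}
For constants $C_a\ge0$, $\alpha>0$, $\kappa_0,\underline\phi\in(0,1]$, $\overline\phi\ge1$, and $\vartheta>4L_\lambda^2\overline\phi/\kappa_0^2$:
\begin{enumerate}[label=(\roman*),nosep]
\item Every column of $Z$ has norm $\sqrt n$, and $\|\xi\|\le C_a\sqrt s$.
\item $n\lambda^2\ge2c_\lambda^2\sigma_g^2\{\log(2p)+\alpha\log\log(p\vee n)\}$.
\item $s\|Zb\|^2/n\ge\kappa_0^2\|b_{\mathcal S}\|_1^2$ whenever $\|b_{\mathcal S^c}\|_1\le L_\lambda\|b_{\mathcal S}\|_1$.
\item $\|Zb\|^2/n\le\overline\phi\|b\|^2$ if $\|b\|_0\le\lceil\vartheta s\rceil$, and $\|Zb\|^2/n\ge\underline\phi\|b\|^2$ if $\|b\|_0\le\lceil(\vartheta+1)s\rceil$.
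\item $s/\sqrt n\to0$ and $\sqrt s\lambda\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Partial Beta-Min]
\label{a:betamin}
We have $s\to\infty$, and for a constant $C_s$ at least $s/C_s$ entries of $\pi^0$ have absolute value at least
\[
4\underline\phi^{-1/2}\big\{(1+c_\lambda^{-1})\lambda\sqrt s/\kappa_0+C_a\sqrt{s/n}\big\}.
\]
\end{assumption}

These are Assumptions 2 and 3 of MNS, with one omission. They also require a condition equivalent to $\log(p/s)/s\to0$, which they use to show that the effective dimension concentrates. The following result makes it unnecessary.

\begin{prop}[Variance of the Effective Dimension]
\label{p:variance}
Under Assumptions~\ref{a:gauss}--\ref{a:betamin}, for every $(c,g)$,
\[
\bar d_{cg}\asymp s_{cg},\qquad \Var(d_{cg})+\E\|P_{cg}v_g\|^2\le Cs_{cg}.
\]
In particular, Proposition 1 and Theorems 1 and 2 of MNS hold without the condition $\log(p/s)/s\to0$.
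\end{prop}

Let $s_c=\max_gs_{cg}$. Let $q_c$ be the smallest integer such that each dictionary of candidate $c$ splits into mutually orthogonal groups of at most $q_c$ columns, replaced by $s_c$ if it exceeds $s_c$. Thus $q_c=1$ for orthonormal dictionaries, and $q_c\le s_c$ is no restriction.

\subsection{The Risk Expansion}

Define
\[
h_c=\frac{\E[\hPi_c'\Pi]}n,\qquad B_c=(h_ch_c')^{-1},\qquad
\A_c=\frac{\E[\hPi_c'\hPi_c]}n-h_cH^{-1}h_c',
\]
and let $D_c\in\R^G$ have entries $\sigma_{\eps g}\bar d_{cg}$. The matrix form of the MNS criterion is
\begin{equation}
\label{e:S}
S_c:=\sigma_\eps^2\tr(B_c\A_c)+\frac{D_c'B_cD_c}n .
\end{equation}
For $G=1$ it agrees with theirs up to $O(s_c/n)$. The new term is
\begin{equation}
\label{e:T}
T_c:=\frac2n\sum_{g\ne l}(B_c)_{gl}\,\sigma_{\eps g}\,\E\big[\hPi_{cl}'P_{cg}M_\Pi\eps\big].
\end{equation}

\begin{theorem}[Second-Order Risk]
\label{t:expansion}
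Under Assumptions~\ref{a:gauss}--\ref{a:betamin}, for every candidate:
\begin{enumerate}[label=(\roman*),nosep]
\item $\bar Q_c=S_c+T_c+O(r_c)$, where $r_c=s_c/n+\sqrt{s_c\tr(\A_c)/n}$.
\item $S_c\asymp\tr(\A_c)+s_c^2/n$, $\ r_c\le CS_c/\sqrt{s_c}$, and $|T_c|\le C\sqrt{s_c/n}$.
\end{enumerate}
\end{theorem}

The sum in \eqref{e:T} is empty when $G=1$. It would also be negligible for least squares on fixed instruments, since a nonrandom projection of $\eps$ has mean zero. The term thus requires both data-driven selection and a second regressor. Section~\ref{s:example} shows that the bound on $|T_c|$ is attained with either sign.

\subsection{A Lower Bound for Every Selection Rule}

Because $\bar Q_c$ can be zero or negative, we measure regret against the gross size $N_c:=S_c+|T_c|$ of the second-order terms. With $c^*$ a minimizer of $\bar Q_c$, let
\[
\Reg(c):=\frac{\bar Q_c-\bar Q_{c^*}}{N_c+N_{c^*}} .
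\]
Theorem~\ref{t:expansion} gives $\Reg(c)\le1+o(1)$. If $\bar Q_c/N_c\to1$ for all candidates, as is always true when $G=1$, then $\Reg(\widetilde c)\to_p0$ is equivalent to the oracle property $\bar Q_{\widetilde c}/\min_c\bar Q_c\to_p1$ of MNS. Define the rate
\[
\rho_G(s,q):=\frac1{\sqrt s}+\ind\{G\ge2\}\frac{\sqrt{nq}}{s^2}.
\]

\begin{theorem}[Regret Lower Bound]
\label{t:lower}
Let $G\in\{1,2\}$, and let $k$ and $q$ be integer sequences with $1\le q\le k$, $k\to\infty$, and $k^2\log n/n\to0$. If $G=1$, suppose also that $k/\log^2n\to\infty$. For each $\delta\in(0,1)$ there are a constant $a>0$, a matrix $\Omega$, and, for all large $n$, two candidates and two first stages $\Pi^{(1)},\Pi^{(2)}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under both first stages, Assumptions~\ref{a:gauss}--\ref{a:betamin} hold, $k\le s_{cg}\le p_{cg}\le2k+2$, $q_c\le q$, and $\bar Q_c/N_c\to1$. Each candidate uses the same dictionary and penalty in every equation.
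\item Let $\P_i$ be the law of the data under $\Pi^{(i)}$. Every rule $\widetilde c$, even one that is randomized and knows $\beta$, $\Omega$, and the pair $\{\Pi^{(1)},\Pi^{(2)}\}$, satisfies
\[
\max_{i\in\{1,2\}}\P_i\Big(\Reg(\widetilde c)\ge a\min\{1,\rho_G(k,q)\}\Big)\ge\frac{1-\delta}2 .
\]
\item If $G=2$, $q=1$, and $k^3\le n$, the two candidates share one orthonormal dictionary and have penalties $\lambda$ and $2\lambda$.
\end{enumerate}
\end{theorem}

By part (i), the designs satisfy the condition $\log(p/s)/s\to0$ as well, and both excess risks are positive. The failure is therefore one of the oracle property exactly as MNS state it, and it does not depend on our normalization of regret.

\subsection{Feasible Selection at the Optimal Rate}

Take a pilot with $\check\beta-\beta=O_p(n^{-1/2})$, such as $\widehat\beta_1$. Put $\check\eps=y-X\check\beta$, $\widehat\sigma_\eps^2=\|\check\eps\|^2/n$, and $\widehat\sigma_{\eps g}=\check\eps'x_g/n$. Let $\widehat h_c=\hPi_c'X/n$ and $\widehat B_c=(\widehat h_c\widehat h_c')^{-1}$, and let $\widehat D_c$ have entries $\widehat\sigma_{\eps g}d_{cg}$. Define
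\begin{align*}
\widehat S_c&:=\frac1n\Big\{\widehat\sigma_\eps^2\tr(\widehat B_c\hPi_c'\hPi_c)+\widehat D_c'\widehat B_c\widehat D_c+\sum_g(\widehat B_c)_{gg}\widehat\sigma_{\eps g}^2d_{cg}\Big\},\\
\widehat T_c&:=\frac2n\sum_{g\ne l}(\widehat B_c)_{gl}\,\widehat\sigma_{\eps g}\,\hPi_{cl}'P_{cg}\check\eps,
\end{align*}
with $\widehat S_c=+\infty$ and $\widehat T_c=0$ if $\widehat h_c$ is singular. The \emph{corrected rule} $\widehat c$ minimizes $\widehat S_c+\widehat T_c$, and the \emph{uncorrected rule} $\widehat c_0$ minimizes $\widehat S_c$. For $G=1$ both are exactly the rule of MNS. The correction needs only a regression of the pilot residuals on each equicorrelation set, and it does not use $s_c$ or $q_c$.

\begin{theorem}[Feasible Selection]
\label{t:upper}
Let $G\ge1$ be fixed, let Assumptions~\ref{a:gauss}--\ref{a:betamin} hold, and let $\check\beta-\beta=O_p(n^{-1/2})$.
\begin{enumerate}[label=(\roman*)]
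\item There is a random variable $\mathcal C_n$, common to all candidates, such that
\[
\widehat S_c=\mathcal C_n+S_c+O_p\big(S_c/\sqrt{s_c}\big),\qquad
\widehat T_c=T_c+O_p\big(r_c+\sqrt{q_c/n}\big).
\]
\item $\Reg(\widehat c)=O_p\big(\max_c\rho_G(s_c,q_c)\big)$ and $\Reg(\widehat c_0)=O_p\big(\max_c\rho_G(s_c,s_c)\big)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{t:lower} and \ref{t:upper} match, which gives the rates in Table~\ref{tab:rates} and the following thresholds.

\begin{corollary}[When Consistent Selection Is Possible]
Let $G=2$, and let $k$ and $q$ be as in Theorem~\ref{t:lower}. Consider all sequences of designs that satisfy Assumptions~\ref{a:gauss}--\ref{a:betamin} with $s_c\asymp k$ and $q_c\le q$. A rule with $\Reg\to_p0$ along every such sequence exists if and only if $k^4/(nq)\to\infty$. The condition is $k\gg n^{1/4}$ for orthonormal dictionaries. With no restriction on $q_c$, it is $k\gg n^{1/3}$.
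\end{corollary}

Over unrestricted dictionaries, the uncorrected rule is already rate optimal: above $n^{1/3}$ the new term is negligible, and below it no rule is consistent. The correction pays off for structured dictionaries, as the next section shows.

\section{An Example with One Dictionary and Two Penalties}
\label{s:example}

Let $G=2$. Give all three errors unit variance, make $v_1$ and $v_2$ independent, and set $\sigma_{\eps1}=\sigma_{\eps2}=1/2$. Take orthonormal vectors $e^0_1,\dots,e^0_k,e_1,\dots,e_k\in\R^n$, and use their multiples by $\sqrt n$ as the dictionary in both equations. With $t=2c_\lambda\sqrt{\log n}$, let
\[
\Pi_1=\sqrt{\frac nk}\sum_je^0_j\pm2t\sum_je_j,\qquad
\Pi_2=\sqrt{\frac nk}\sum_j(e_j-e^0_j).
\]
Candidate $c\in\{1,2\}$ has penalty $ct/\sqrt n$. The instruments $e_j$ are strong for $x_2$. For $x_1$, they are safely selected under the lighter penalty and marginal under the heavier one.

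\begin{prop}[The Cross-Equation Term Can Dominate]
\label{p:example}
If $\log n\ll k\ll n^{1/3}$, then Assumptions~\ref{a:gauss}--\ref{a:betamin} hold and, up to factors $1+o(1)$,
\[
\bar Q_1=S_1=\frac{13k^2}n,\qquad S_2=\frac{149k^2}{16n},\qquad \bar Q_2=\pm3\sqrt{\frac k{8\pi n}} .
\]
With the plus sign, $\P(\widehat c_0=2)\to1$ although $\bar Q_2/\bar Q_1\to\infty$. With either sign, $\P(\widehat c=c^*)\to1$.
\end{prop}

The heavier penalty selects fewer instruments, so $S_c$ favors it under both signs. Its actual excess risk is of a larger order than $S_2$, and is positive or negative according to the sign of coefficients that are asymptotically negligible in $H$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49, 1864--1903.
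\item Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80, 2369--2429.
\item Belloni, A. and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli} 19, 521--547.
\item Carrasco, M. (2012). A regularization approach to the many instruments problem. \emph{Journal of Econometrics} 170, 383--398.
\item Donald, S. G. and W. K. Newey (2001). Choosing the number of instruments. \emph{Econometrica} 69, 1161--1191.
\item Leeb, H. and B. M. P\"otscher (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. \emph{Econometric Theory} 22, 69--97.
\item Ma, Y., M. Navjeevan, and B. Salahub (2026). Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033, version of November 8.
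\item Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \emph{Econometrica} 27, 575--595.
\item Okui, R. (2011). Instrumental variable estimation in the presence of many moment conditions. \emph{Journal of Econometrics} 165, 70--86.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.
\item Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. \emph{Annals of Statistics} 40, 1198--1232.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Annals of Statistics} 36, 1567--1594.
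\end{list}}

\appendix

\section{Notation and Known Results}

We drop the subscript $c$ unless candidates are being compared. The proofs use four groups of known facts.

\paragraph{LASSO geometry.} The map $x_g\mapsto\hPi_g$ is one-Lipschitz, vanishes at zero, and has Jacobian $P_g$ almost everywhere. Moreover $P_g\hPi_g=\hPi_g$ (Tibshirani and Taylor, 2012; MNS, Lemma D.1).

\paragraph{Stein identities.} Let $w\sim N(0,\sigma^2I)$. For nonrandom $b$ and locally Lipschitz $F$ with polynomially growing value and gradient, $\E[(b'w)F(w)]=\sigma^2\E[b'\nabla F(w)]$ (Stein, 1981). For a Lipschitz vector field $m$ with Jacobian $Dm$, the variable $\zeta(m)=w'm(w)-\sigma^2\tr Dm(w)$ has mean zero, and for two such fields
\begin{equation}
\label{e:stein2}
\E[\zeta(m)\zeta(\widetilde m)]=\sigma^2\E[m'\widetilde m]+\sigma^4\E[\tr(Dm\,D\widetilde m)] .
\end{equation}
This is Theorem 2.1 of Bellec and Zhang (2021) in polarized form. Their Theorem 2.2 gives
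\begin{equation}
\label{e:vard}
\Var(d_g)\le\bar d_g+\E\|P_gv_g\|^2/\sigma_g^2 .
\end{equation}

\paragraph{Gaussian concentration.} For standard Gaussian $w$ and locally Lipschitz $F$, the Poincar\'e inequality is $\Var F\le\E\|\nabla F\|^2$. Also $\E|F-\E F|^r\le C_r\E\|\nabla F\|^r$ for $r\ge2$ (Pisier, 1986). If $F$ is one-Lipschitz, then $\P(F>\E F+z)\le e^{-z^2/2}$ for $z\ge0$.

\paragraph{First-stage rates.} Lemma F.1 of MNS and the proof of their Lemma F.2 show that, under Assumptions~\ref{a:gauss}--\ref{a:betamin},
\begin{equation}
\label{e:rate}
\E\|\hPi_g-\Pi_g\|\le3C_a\sqrt{s_g}+\frac{2(1+c_\lambda^{-1})}{\kappa_0}\sqrt{ns_g}\,\lambda_g+\sqrt2\sigma_g,
\qquad \P(d_g\ge s_g/C_s)\to1 .
\end{equation}
Neither argument uses $\log(p/s)/s\to0$.

\section{Proof of Proposition~\ref{p:variance}}

The idea is to find a nonrandom set of $O(s)$ columns outside which only $O(s/\log p)$ columns are selected on average. Counting columns through sparse eigenvalues follows Zhang and Huang (2008) and Belloni and Chernozhukov (2013).

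Fix an equation and rescale so that $\sigma_g=1$. Let $z_j$ be the $j$th column divided by $\sqrt n$, and put $t=\sqrt n\lambda$, $\omega=1/c_\lambda$, and $K=\lceil\vartheta s\rceil$. Assumption~\ref{a:sparse}(ii) gives $t\to\infty$ and $2p\le e^{\omega^2t^2/2}$. With $f=\Pi_g-\hPi_g$, the equicorrelation set is $E=\{j:|z_j'(v+f)|=t\}$.

The bound $\bar d\ge s/(2C_s)$ follows from \eqref{e:rate}. By \eqref{e:vard}, it remains to bound $\bar d$ and $\E\|Pv\|^2$ by $Cs$. Both are at most $p$, so we may assume $p>K$.

Let $\ell=t\sqrt{K/\overline\phi}$. Since $\sqrt{\vartheta/\overline\phi}>2(1+\omega)/\{(1-\omega)\kappa_0\}$ and $t\to\infty$, \eqref{e:rate} gives a constant $\eta>0$ such that
\begin{equation}
\label{e:slack}
\E\|f\|\le(1-\omega-2\eta)\ell .
\end{equation}
Since $p\le e^{t^2/2}$ and $K\to\infty$, we have $pt^2e^{-\eta^2\ell^2/8}\to0$.

\emph{Step 1: Two counting bounds.} For $b\in\R^n$ and $\gamma>0$, let $\nu(b,\gamma)$ be the number of $j$ with $|z_j'b|>\gamma t$. Any $m$ such indices with $1\le m\le K$ satisfy $m\gamma^2t^2<\overline\phi\|b\|^2$, by Assumption~\ref{a:sparse}(iv). If $\|b\|\le\gamma\ell$, this rules out $m=K$. Hence
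\begin{equation}
\label{e:count}
\|b\|\le\gamma\ell\quad\Longrightarrow\quad\nu(b,\gamma)\le\frac{\overline\phi\|b\|^2}{\gamma^2t^2}\le K .
\end{equation}
Next, let $\nu_0$ be the number of $j$ with $|z_j'v|\ge(\omega+\eta)t$. Then $\E[\nu_0]\le2pe^{-(\omega+\eta)^2t^2/2}\le e^{-\eta^2t^2/2}$.

\emph{Step 2: $\bar d\le K+2$.} An index in $E$ that is not counted by $\nu_0$ has $|z_j'f|>(1-\omega-\eta)t$. The norm $\|f\|$ is one-Lipschitz in $v$, so by \eqref{e:slack} it exceeds $(1-\omega-\eta)\ell$ with probability at most $e^{-\eta^2\ell^2/2}$. By \eqref{e:count},
\[
\bar d\le\E|E|\le\E[\nu_0]+K+pe^{-\eta^2\ell^2/2}\le K+2 .
\]

\emph{Step 3: Few columns lie outside a fixed set.} Let $E_0=\{j:|z_j'\E f|>(1-\omega-2\eta)t\}$. This set is nonrandom, and $|E_0|\le K$ by \eqref{e:slack} and \eqref{e:count}. An index in $E\setminus E_0$ that is not counted by $\nu_0$ has $|z_j'(f-\E f)|>\eta t$. The Poincar\'e inequality, applied to each coordinate, gives
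\[
\E\|f-\E f\|^2\le\E[\tr P]\le K+2\le(\eta\ell/2)^2 .
\]
Thus $\P(\|f-\E f\|>\eta\ell)\le e^{-\eta^2\ell^2/8}$. Using \eqref{e:count} again,
\[
\E|E\setminus E_0|\le e^{-\eta^2t^2/2}+\frac{\overline\phi(K+2)}{\eta^2t^2}+pe^{-\eta^2\ell^2/8}\le\frac{Cs}{t^2}.
\]

\emph{Step 4: $\E\|Pv\|^2\le Cs$.} Let $P_0$ project onto the columns in $E_0$. For $I\subseteq[p]$, let $Q_I$ project onto the span of $\{z_j-P_0z_j:j\in I\}$. Then $\E\exp(\|Q_Iv\|^2/4)\le2^{|I|/2}$. The variable
\[
Y=\max_{I\subseteq[p]}\big\{\|Q_Iv\|^2/4-|I|\log(2p)\big\}
\]
therefore satisfies $\E[e^Y]\le\{1+1/(\sqrt2p)\}^p\le e$, so $\E[Y]\le1$. Since $\log(2p)\le t^2/2$,
\[
\|Pv\|^2\le\|P_0v\|^2+\|Q_{E\setminus E_0}v\|^2\le\|P_0v\|^2+2t^2|E\setminus E_0|+4Y .
\]
Taking expectations and using Step 3 proves the bound.

Finally, the proofs of the three results of MNS use $\log(p/s)/s\to0$ only in their Lemma F.2, to obtain $\Var(d)/\bar d^2\to0$. This ratio is now $O(1/s)$. \qed

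\section{Proof of Theorem~\ref{t:expansion}}
\label{app:expansion}

Write $s=s_c$, $A=\tr\A$, and $R=nr=s+\sqrt{snA}$. Define
\[
\bar\Pi=\Pi H^{-1}h',\qquad M=\hPi-\bar\Pi,\qquad U=M_\Pi\hPi,\qquad\widetilde h=\hPi'\Pi/n .
\]
Here $\bar\Pi$ is the population projection of $\hPi$ on $\Pi$, so $\E[M'M]=n\A$. Also define
\[
L=\frac{H^{-1}\Pi'\eps}{\sqrt n},\qquad\Delta_0=\frac{H^{-1}\Pi'V}n,\qquad
\Xi=\frac{h^{-1}U'\eps}{\sqrt n},\qquad W=\frac{\|U'\eps\|+\|U'V\|}{\sqrt n}.
\]
Since $\hPi=\Pi H^{-1}\widetilde h'+U$, we have the identities
\begin{equation}
\label{e:identities}
\frac{\hPi'\eps}{\sqrt n}=\widetilde hL+h\Xi,\qquad
\widehat h=\widetilde h(I+\Delta_0)+\frac{U'V}n,\qquad
\frac{\hPi'\hPi}n=\widetilde hH^{-1}\widetilde h'+\frac{U'U}n .
\end{equation}

\begin{lemma}[Moment Bounds]
\label{l:moments}
Under Assumptions~\ref{a:gauss}--\ref{a:betamin}:
\begin{enumerate}[label=(\roman*)]
\item $\|h-H\|^2+A\le Cn^{-1}\E\|\hPi-\Pi\|^2\le C\max_gs_g\lambda_g^2\to0$, and $\E[U'U]=n\A+O(1)$.
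\item $\E\|P_g\eps\|^2+\E\|P_gM_\Pi\eps\|^2\le Cs$.
\item The variables $\zeta_g=\eps'U_g-\sigma_{\eps g}\tr(M_\Pi P_g)$ have mean zero, and $\E[\zeta_g\zeta_l]=n\sigma_\eps^2\A_{gl}+O(s)$. For nonrandom $b$ in the column space of $\Pi$,
\[
\E[(b'\eps)(\eps'U_g)]=\sigma_{\eps g}\E[b'P_gM_\Pi\eps].
\]
\item $\E[W^2]\le CR^2/n$. All moments of $L$, $W$, $\sqrt n\Delta_0$, $\sqrt n(\widetilde h-h)$, and $\sqrt n(\widehat h-h)$ are bounded in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first inequality follows from Cauchy--Schwarz and the definition of a projection. The second follows from \eqref{e:rate} and the Poincar\'e inequality. Each entry of $\sqrt n(\widetilde h-h)$ is a centered function of $V$ with bounded Lipschitz constant, so its moments are bounded. Since $U=M_\Pi M$ and $P_\Pi M=\Pi H^{-1}(\widetilde h-h)'$, we get $\E[M'M-U'U]=O(1)$.

(ii) Write $\eps$ as a multiple of $v_g$ plus a Gaussian vector independent of $v_g$, and apply Proposition~\ref{p:variance}. Then use $\|P_gM_\Pi\eps\|\le\|P_g\eps\|+\|P_\Pi\eps\|$.

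(iii) Write $v_g=(\sigma_{\eps g}/\sigma_\eps^2)\eps+v_g^\perp$ and condition on all the $v_g^\perp$, which are independent of $\eps$. Then $U_g$ is a Lipschitz function of $\eps$ with Jacobian $(\sigma_{\eps g}/\sigma_\eps^2)M_\Pi P_g$. Identity \eqref{e:stein2} gives
\[
\E[\zeta_g\zeta_l]=\sigma_\eps^2\E[U_g'U_l]+\sigma_{\eps g}\sigma_{\eps l}\E[\tr(M_\Pi P_gM_\Pi P_l)],
\]
and the trace is at most $\sqrt{d_gd_l}$ in absolute value. For the last claim, the gradient of $\eps'U_g$ is $U_g+(\sigma_{\eps g}/\sigma_\eps^2)P_gM_\Pi\eps$, and $b'U_g=0$.

(iv) By (iii) and Proposition~\ref{p:variance}, $\eps'U_g$ has mean $O(s)$ and second moment $O(s^2+nA)=O(R^2)$. The same argument applies to $v_l'U_g$, with $v_l$ in the role of $\eps$. The gradients of these variables with respect to the errors are bounded by $C(\|X\|+\|\eps\|+\|V\|)$. As $s=o(\sqrt n)$, Pisier's inequality bounds all moments of $W$. The variables $L$ and $\sqrt n\Delta_0$ are Gaussian with bounded variances, and \eqref{e:identities} handles $\widehat h$.
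\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:expansion}]
Let $\widehat b=\sqrt n(\widehat\beta-\beta)$ and $\Lambda=(I-\Delta_0)L+\Xi$. Below, $Y$ denotes a nonnegative random variable, possibly different at each appearance, whose moments of every order are bounded in $n$.

\emph{Step 1: $\E[\min\{\|\widehat b\|^2,n\}]=\E\|\Lambda\|^2+O(R/n)$.} Let $\mathcal H$ be the event that $\|\widehat h-h\|$ is at most half the smallest singular value of $h$. By Lemma~\ref{l:moments}, $\P(\mathcal H^c)=O(n^{-2})$. On $\mathcal H$, the matrix $\widehat h^{-1}$ is bounded, and \eqref{e:identities} gives
\[
\widehat h(\widehat b-\Lambda)=\widetilde h\Delta_0^2L-\frac{U'V}n(I-\Delta_0)L-(\widehat h-h)\Xi .
\]
Hence, on $\mathcal H$,
\begin{equation}
\label{e:remainder}
\|\widehat b-\Lambda\|\le Y\big(n^{-1}+Wn^{-1/2}\big),\qquad\|\widehat b\|+\|\Lambda\|\le Y .
\end{equation}
By Cauchy--Schwarz and Lemma~\ref{l:moments}(iv), $\E\big[\big|\|\widehat b\|^2-\|\Lambda\|^2\big|\ind_{\mathcal H}\big]\le CR/n$. Truncation on $\mathcal H$ costs at most $\E[\|\widehat b\|^4\ind_{\mathcal H}]/n=O(1/n)$. The complement contributes at most $n\P(\mathcal H^c)+\E[\|\Lambda\|^2\ind_{\mathcal H^c}]=O(1/n)$. This proves the claim, and \eqref{e:remainder} also shows that $\widehat b=O_p(1)$.

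\emph{Step 2: $\E\|\Lambda\|^2=\sigma_\eps^2\tr(H^{-1})+\E\|\Xi\|^2+2\E[L'\Xi]+O(R/n)$.} We have $\E\|L\|^2=\sigma_\eps^2\tr(H^{-1})$ and $\E\|\Delta_0L\|^2=O(1/n)$. Also $\E[L'\Delta_0L]=0$, because it is an odd Gaussian moment. Finally, $|\E[(\Delta_0L)'\Xi]|\le C\{\E[W^2]/n\}^{1/2}\le CR/n$.

\emph{Step 3: $\E\|\Xi\|^2=S+O(R/n)$.} Write $\eps'U_g=D_g+\zeta_g+\eta_g$ with $\eta_g=\sigma_{\eps g}\{\tr(M_\Pi P_g)-\bar d_g\}$. Since $|\tr(M_\Pi P_g)-d_g|\le G$, Proposition~\ref{p:variance} gives $\E[\eta_g]=O(1)$ and $\E[\eta_g^2]=O(s)$. By Lemma~\ref{l:moments}(iii) and Cauchy--Schwarz,
\[
\E[(\eps'U_g)(\eps'U_l)]=D_gD_l+n\sigma_\eps^2\A_{gl}+O\big(s+\sqrt s\sqrt{nA+s}\big).
\]
Multiply by $B_{gl}/n$ and sum over $g$ and $l$.

\emph{Step 4: $2\E[L'\Xi]=T+O(R/n)$.} Since $\Pi H^{-1}h^{-1}=\bar\Pi B$, Lemma~\ref{l:moments}(iii) gives
\[
n\E[L'\Xi]=\sum_{g,l}B_{gl}\E[(\bar\Pi_l'\eps)(\eps'U_g)]=\sum_{g,l}B_{gl}\sigma_{\eps g}\E[\bar\Pi_l'P_gM_\Pi\eps].
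\]
Replacing $\bar\Pi_l$ by $\hPi_l$ changes each term by at most $C\E[\|M\|\,\|P_gM_\Pi\eps\|]\le C\sqrt{snA}$. For $l=g$, the identity $P_g\hPi_g=\hPi_g$ gives $\E[\hPi_g'P_gM_\Pi\eps]=\E[U_g'\eps]=O(s)$. The terms with $l\ne g$ sum to $nT/2$. Steps 1--4 prove part (i).

\emph{Step 5: Part (ii).} The eigenvalues of $B$ are bounded above and away from zero, and $\|D\|\asymp s$ by Proposition~\ref{p:variance}. Thus $S\asymp A+s^2/n$. The bound on $r$ follows from $2\sqrt{sA/n}\le(A+s^2/n)/\sqrt s$. The bound on $T$ follows from Lemma~\ref{l:moments}(ii) and $\E\|\hPi_l\|^2\le Cn$.
\end{proof}

\paragraph{Relation to the AMSE.} In matrix form, the excess AMSE of MNS is $\E\|\Lambda^\circ\|^2-\E\|(I-\Delta_0)L\|^2$, where $\Lambda^\circ=h^{-1}\hPi'\eps/\sqrt n-h^{-1}(\widehat h-h)L$. By \eqref{e:identities},
\[
\Lambda^\circ-\Lambda=h^{-1}(h-\widetilde h)\Delta_0L-h^{-1}U'VL/n,
\]
which obeys the bound in \eqref{e:remainder}. Steps 1 and 2 then show that the excess AMSE equals $\bar Q+O(r)$.

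\section{Proof of Theorem~\ref{t:upper}}

\begin{proof}
We keep the notation of Appendix~\ref{app:expansion} and work on $\mathcal H$. The pilot rate gives $\|\check\eps-\eps\|=O_p(1)$. Hence $\widehat\sigma_\eps^2$ and $\widehat\sigma_{\eps g}$ have errors $O_p(n^{-1/2})$. So does $\widehat B$, by Lemma~\ref{l:moments}(iv).

\emph{Step 1: The expansion of $\widehat S$.} By \eqref{e:identities},
\[
\frac{\tr(\widehat B\hPi'\hPi)}n=\tr\big\{(\widehat h^{-1}\widetilde h)H^{-1}(\widehat h^{-1}\widetilde h)'\big\}+\frac{\tr(\widehat BU'U)}n,
\qquad\widehat h^{-1}\widetilde h=(I+\Delta_0)^{-1}+O_p(R/n).
\]
After multiplication by $\widehat\sigma_\eps^2$, the first term is $\mathcal C_n+O_p(R/n)$, where
\[
\mathcal C_n=\widehat\sigma_\eps^2\tr\big\{(I+\Delta_0)^{-1}H^{-1}(I+\Delta_0')^{-1}\big\}
\]
does not depend on the candidate. The gradient of $U_g'U_l$ has norm at most $2\|U\|$, so its variance is $O(nA)$ and $U'U=n\A+O_p(1+\sqrt{nA})$. Since $A\le1$, it follows that
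\[
\widehat\sigma_\eps^2\tr(\widehat BU'U)/n=\sigma_\eps^2\tr(B\A)+O_p(R/n).
\]
Proposition~\ref{p:variance} gives $\widehat D=D+O_p(\sqrt s)$, so $\widehat D'\widehat B\widehat D=D'BD+O_p(s^{3/2})$. The last sum in $\widehat S$ is $O_p(s)$. The total error is $O_p\{(R+s^{3/2})/n\}=O_p(S/\sqrt s)$.

\emph{Step 2: $\Var(\bar\Pi_l'P_g\eps)\le Cnq_c$.} Lemma~\ref{l:moments}(ii) gives the bound $Cns$, which suffices if $q_c=s$. Otherwise the dictionary splits into mutually orthogonal groups of at most $q_c$ columns. Let $Q_1,Q_2,\dots$ project onto their spans. The LASSO problem separates across groups, so $P_g=\sum_jP_{g,j}$, where $P_{g,j}$ projects onto a subspace of the range of $Q_j$ and depends only on $Q_jx_g$. The pairs $(Q_j\eps,Q_jv_g)$ are independent across $j$. Therefore
\[
\Var(\bar\Pi_l'P_g\eps)=\sum_j\Var(\bar\Pi_l'P_{g,j}\eps)\le\sum_j\|Q_j\bar\Pi_l\|^2\,\E\|Q_j\eps\|^2\le Cnq_c .
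\]

\emph{Step 3: The expansion of $\widehat T$.} The difference $\hPi_l'P_g\check\eps-\E[\hPi_l'P_gM_\Pi\eps]$ equals
\[
\hPi_l'P_g(\check\eps-\eps)+\E[\hPi_l'P_gP_\Pi\eps]+\big(M_l'P_g\eps-\E[M_l'P_g\eps]\big)+\big(\bar\Pi_l'P_g\eps-\E[\bar\Pi_l'P_g\eps]\big).
\]
The first two terms are $O_p(\sqrt n)$, the third is $O_p(\sqrt{snA})$, and the fourth is $O_p(\sqrt{nq_c})$ by Step 2. Estimating $B_{gl}\sigma_{\eps g}$ adds $O_p(n^{-1/2})\cdot O(\sqrt{ns})=O_p(\sqrt s)$. Dividing by $n$ completes part (i).

\emph{Step 4: Part (ii).} Let $\varrho_c=\widehat S_c+\widehat T_c-\mathcal C_n-\bar Q_c$. Recall that $S_c\ge s_c^2/(Cn)$ and that $\widehat T_c=T_c=0$ when $G=1$. Part (i) and Theorem~\ref{t:expansion} then give $\varrho_c=O_p(\rho_G(s_c,q_c)S_c)$. Because $\widehat c$ minimizes the criterion,
\[
\bar Q_{\widehat c}-\bar Q_{c^*}\le|\varrho_{\widehat c}|+|\varrho_{c^*}|\le(N_{\widehat c}+N_{c^*})\max_c\frac{|\varrho_c|}{S_c}.
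\]
As $J$ is fixed, this proves the bound for $\widehat c$. For $\widehat c_0$, omit $\widehat T_c$ from $\varrho_c$ and use $|T_c|\le C\sqrt{s_c/n}$.
\end{proof}

\section{Proofs of Theorem~\ref{t:lower} and Proposition~\ref{p:example}}

\subsection{A Family of Designs}

Take $\Omega$ as in Section~\ref{s:example}, $\beta=0$, and $t=2c_\lambda\sqrt{\log n}$. We list dictionary columns with unit norm, to be multiplied by $\sqrt n$. Candidate $c$ has penalty $t_c/\sqrt n$ with $t_c\in\{t,2t\}$, and it uses the same dictionary in both equations. On a column orthogonal to all others, the LASSO is soft thresholding at $t_c$. Distinct vectors $e_j$ and $e_j^i$ are orthonormal.

Every dictionary contains the \emph{core} $e^0_1,\dots,e^0_k$. Let $\bar e^0=k^{-1/2}\sum_je_j^0$. The first stage is
\[
\Pi_1=\sqrt n\,\bar e^0+\theta,\qquad\Pi_2=\sqrt n(u-\bar e^0),
\]
where $\theta$ and $u$ are orthogonal to the core, $\|\theta\|\le Ct\sqrt k$, and $\|u\|=1$. Each dictionary also has at most $k+2$ \emph{side columns}. They are orthogonal to the core, their span contains $\theta$ and $u$, and their Gram matrix has eigenvalues in $[1/4,2]$. For $G=1$, delete the second regressor.

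\begin{lemma}[Risk in the Family]
\label{l:family}
If $k\to\infty$ and $k^2\log n/n\to0$, these designs satisfy Assumptions~\ref{a:gauss}--\ref{a:betamin} with $k\le s_{cg}\le p_{cg}\le2k+2$, and $r_c=O(k\log n/n)$. For $G=2$,
\[
S_c=\frac{5\bar d_{c1}^2+6\bar d_{c1}\bar d_{c2}+2\bar d_{c2}^2}{4n}+O\Big(\frac{k\log n}n\Big)+o\Big(\frac{k^{3/2}}n\Big),\qquad
T_c=\frac{3\tau_c}{2\sqrt n}+O\Big(\frac{k\log n}n\Big),
\]
where $\tau_c=\E[u'P_{c1}M_\Pi v_1]$. For $G=1$, the leading term of $S_c$ is $\bar d_{c1}^2/(4n)$, the error terms are the same, and $T_c=0$.
\end{lemma}

\begin{proof}
The representation is exact, so $\xi=0$. The eigenvalue conditions hold with $\kappa_0=1/2$, $\underline\phi=1/4$, $\overline\phi=2$, and any admissible $\vartheta$. The penalty condition holds because $p\le n$, and Assumption~\ref{a:sparse}(v) holds because $kt/\sqrt n\to0$. The core coefficients are $\pm k^{-1/2}$, while the beta-min threshold is $O(t\sqrt{k/n})=o(k^{-1/2})$. We treat $G=2$; for $G=1$ the same bounds apply with $H\to1$.

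Lemma~\ref{l:moments}(i) gives $\E\|\hPi_c-\Pi\|^2\le Ckt^2$. This bounds $\tr\A_c$ and $r_c$ by $Ck\log n/n$, and it gives
\[
H=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}+O\big(t\sqrt{k/n}\big),\qquad
B_c=\begin{pmatrix}5&3\\3&2\end{pmatrix}+O\big(t\sqrt{k/n}\big).
\]
The formula for $S_c$ follows from $D_{cg}=\bar d_{cg}/2$ and $k^2t\sqrt{k/n}=o(k^{3/2})$.

In $nT_c$, replacing $B_c$ by its limit and $\hPi_{cl}$ by $\Pi_l$ costs $O(tk)$, by Lemma~\ref{l:moments}(ii). Since $\E[\eps\mid v_g]=v_g/2$,
\[
nT_c=\tfrac32\big\{\E[\Pi_2'P_{c1}M_\Pi v_1]+\E[\Pi_1'P_{c2}M_\Pi v_2]\big\}+O(tk).
\]
The contribution of $\theta$ to the second expectation is $O(tk)$. Each core coordinate of $x_g$ has mean $\pm\sqrt{n/k}$, so the whole core is selected except with probability at most $ke^{-\sqrt n/8}$. When it is selected, $P_{cg}\bar e^0=\bar e^0$. Since $\bar e^{0\prime}M_\Pi v_g$ has mean zero, the terms in $\bar e^0$ contribute $o(1)$. What remains is $\frac32\sqrt n\,\tau_c$.
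\end{proof}

For standard normal $z$, let
\[
\psi_t(b):=\E[z\ind\{|b+z|\ge t\}]=\varphi(t-b)-\varphi(t+b).
\]
If the side columns $e_j$ are orthonormal, regressing $e_j'M_\Pi v_1$ on $e_j'v_1$ gives
\begin{equation}
\label{e:tau}
\tau_c=\sum_j(u'e_j)\,(e_j'M_\Pi e_j)\,\psi_{t_c}(e_j'\theta).
\end{equation}

\subsection{Proof of Theorem~\ref{t:lower}}

\begin{proof}
In each design below, $\theta$ depends on a pair $(\delta_1,\delta_2)$. The two first stages correspond to $(0,\delta)$ and $(\delta,0)$. They differ only in $\Pi_1$, by a vector of norm $\sqrt2\delta$. The diagonal entry of $\Omega^{-1}$ for $v_1$ is at most $3/2$, so the Kullback--Leibler divergence between $\P_1$ and $\P_2$ is at most $3\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta$. If the better candidate differs between the two first stages, any rule therefore names the worse one with probability at least $(1-\delta)/2$ under one of them.

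It suffices to show that the ranking switches and that the worse candidate has the stated regret. Below, $a_1>0$ is a constant that may depend on $\delta$ and may decrease between lines.

\emph{Step 1: Reduction when $G=2$ and $k^3\le nq$.} Steps 2 and 3 construct designs with
\begin{equation}
\label{e:goal}
\begin{gathered}
a_1\sqrt q\le\tau_c\le C\sqrt q,\qquad|\bar d_{1g}-\bar d_{2g}|\le C\sqrt q,\\
\tau_c-\tau_{c'}\ge a_1\sqrt q\quad\text{when }\delta_c=0,
\end{gathered}
\end{equation}
where $c'$ denotes the other candidate. Since $k\le(nq)^{1/3}$, all error terms in Lemma~\ref{l:family} are $o(\sqrt{q/n})$. The leading terms of $S_1$ and $S_2$ differ by $O(k\sqrt q/n)=o(\sqrt{q/n})$. Hence the candidate with $\delta_c=0$ is the worse one, by at least $a_1\sqrt{q/n}$.

Moreover $T_c>0$, so $\bar Q_c/N_c\to1$ by Theorem~\ref{t:expansion}, and $N_c\le C(k^2/n+\sqrt{q/n})$. The regret of the worse candidate is thus at least $a_1\min\{1,\sqrt{nq}/k^2\}$. This is the claim, because $\rho_2(k,q)\le2\sqrt{nq}/k^2$ when $k^3\le nq$.

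\emph{Step 2: Bounded $q$.} Suppose $q\le q_0$, where $q_0\ge1$ is a constant chosen in Step 3. Both candidates have side columns $e_1,e_2$, and $t_c=ct$. Let
\[
u=(e_1+e_2)/\sqrt2,\qquad\theta=(t+\delta_1)e_1+(2t+\delta_2)e_2 .
\]
The matrix $P_\Pi$ differs by $o(1)$ from the projection onto the span of $\bar e^0$ and $u$, so $e_j'M_\Pi e_j\to1/2$. By \eqref{e:tau},
\[
\tau_c=\frac{\varphi(\delta_c)}{2\sqrt2}+o(1).
\]
Also $|\bar d_{1g}-\bar d_{2g}|\le2+o(1)$. As $\varphi(0)>\varphi(\delta)>0$, this proves \eqref{e:goal}. It also proves part (iii).

\emph{Step 3: Large $q$, using a gate.} Let $q>q_0$ and $m=q-1$. For $i\in\{1,2\}$, block $i$ consists of $e^i_0,e^i_1,\dots,e^i_m$. Define
\[
\bar e^i=\frac1{\sqrt m}\sum_{j=1}^me^i_j,\qquad u_i=\frac{e^i_0+\bar e^i}{\sqrt2},\qquad u=\frac{u_1+u_2}{\sqrt2}.
\]
Both penalties are $t_c=t$. The side columns of candidate $c$ are
\[
e^c_1,\dots,e^c_m,\ u_c\quad\text{in block }c,\qquad\qquad e^{c'}_0,\ \bar e^{c'}\quad\text{in block }c'.
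\]
The column $u_c$ is the gate. The Gram matrix has eigenvalues $1$ and $1\pm1/\sqrt2$, and the largest group has $q$ columns. Let $\clip$ denote projection onto $[-t,t]$, and set
\[
\theta=\sum_{i=1}^2\Big\{t\sum_{j=1}^me^i_j+(\theta_*+\delta_i)e^i_0\Big\},\qquad
\theta_*=\sqrt2\,t-\sqrt m\,\E[\clip(t+z)] .
\]
This design belongs to the family.

We first compute $\tau_c$. Let $z_j=e_j^{c\prime}v_1$, which are independent standard normal. Suppose the coefficient on the gate is constrained to be zero. The inner product of the gate with the LASSO residual is then
\[
\Gamma=\frac1{\sqrt2}\Big\{\theta_*+\delta_c+z_0+\frac1{\sqrt m}\sum_{j=1}^m\clip(t+z_j)\Big\}
=t+\frac{\delta_c+z_0+\eta}{\sqrt2},
\]
where $\eta$ is independent of $z_0$, has mean zero, and has variance at most one.

If $|\Gamma|<t$, the constrained solution satisfies the optimality conditions of the full problem. The gate is then outside the equicorrelation set, and
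\[
u_c'P_{c1}v_1=\Theta:=\frac1{\sqrt{2m}}\sum_{j=1}^mz_j\ind\{|t+z_j|\ge t\}.
\]
If $|\Gamma|>t$, the constrained solution violates those conditions. The gate is then selected, and $u_c'P_{c1}v_1=u_c'v_1$, which is standard normal. We have $\E[\Theta]=\sqrt{m/2}\,\psi_t(t)$ and $\Var(\Theta)\le1/2$. Hence
\[
\big|\E[u_c'P_{c1}v_1]-\sqrt{m/2}\,\psi_t(t)F(\delta_c)\big|\le2,\qquad
F(b):=\P\big(-2\sqrt2\,t<b+z_0+\eta<0\big).
\]
Next, $|\E[u_{c'}'P_{c1}v_1]|\le\sqrt2$, because $P_{c1}u_{c'}$ lies in a fixed two-dimensional space and has norm at most one. Likewise $|\E[u'P_{c1}P_\Pi v_1]|\le\sqrt2$. Combining these bounds,
\begin{equation}
\label{e:gate}
\Big|\tau_c-\frac{\sqrt m}2\,\psi_t(t)F(\delta_c)\Big|\le4 .
\end{equation}
Chebyshev's inequality gives $\P(|\eta|\le2)\ge3/4$ and $\P(z_0+\eta\le-2\sqrt2\,t)\le1/(4t^2)$. Conditioning on $\eta$, we obtain
\begin{align*}
F(\delta)&\ge\P(-2\le z_0+\eta<-1)\ge\tfrac34\varphi(4),\\
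F(0)-F(\delta)&\ge\P(-\delta\le z_0+\eta<0)-\frac1{4t^2}\ge\tfrac34\delta\varphi(3)-\frac1{4t^2}.
\end{align*}
Since $\psi_t(t)\to\varphi(0)$, \eqref{e:gate} gives both claims about $\tau_c$ in \eqref{e:goal} once $q_0=q_0(\delta)$ is large enough.

It remains to compare the effective dimensions. Exchanging the two blocks is an orthogonal map that swaps the dictionaries, fixes $\Pi_2$, and swaps $\delta_1$ with $\delta_2$. Hence $\bar d_{12}=\bar d_{22}$, and $\bar d_{21}$ at $(\delta_1,\delta_2)$ equals $\bar d_{11}$ at $(\delta_2,\delta_1)$. Stein's identity gives $\bar d_{11}=\E[v_1'\hPi_{11}]$. For fixed $v_1$, swapping $\delta_1$ and $\delta_2$ changes $\hPi_{11}$ by a vector of norm at most $\sqrt2\delta$ in the span of the $q+2$ side columns. Thus $|\bar d_{11}-\bar d_{21}|\le\sqrt{2(q+2)}$, which completes \eqref{e:goal}.

\emph{Step 4: $G=1$ or $k^3>nq$.} In either case $k/\log^2n\to\infty$, so all error terms in Lemma~\ref{l:family} are $o(k^{3/2}/n)$. Also $\rho_G(k,q)\le2/\sqrt k$. Let block $i$ consist of $e^i_1,\dots,e^i_k$, put $\bar e^i=k^{-1/2}\sum_je^i_j$, and let $u$ be orthogonal to both blocks. Candidate $c$ has $t_c=t$ and orthonormal side columns $u,e^c_1,\dots,e^c_k,\bar e^{c'}$. Set
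\[
\theta=\sum_{i=1}^2(t\sqrt k+\delta_i)\bar e^i .
\]
When $G=2$, \eqref{e:tau} gives $\tau_c=0$, because $u'\theta=0$ and $\psi_t(0)=0$. By symmetry, $\bar d_{12}=\bar d_{22}$. In the first equation, each $e^c_j$ is selected with probability $\Phi(\delta_c/\sqrt k)+o(1/k)$. Therefore
\[
\bar d_{11}-\bar d_{21}=\varphi(0)(\delta_1-\delta_2)\sqrt k+O(1).
\]
Since $\bar d_{cg}\asymp k$, Lemma~\ref{l:family} shows that the candidate with $\delta_c=\delta$ is worse by at least $a_1k^{3/2}/n$. Here $T_c=o(S_c)$, so $\bar Q_c/N_c\to1$ and $N_c\asymp k^2/n$. The regret of the worse candidate is thus at least $a_1/\sqrt k$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:example}}

\begin{proof}
The example belongs to the family, with $u=k^{-1/2}\sum_je_j$, $\theta=\pm2t\sum_je_j$, and $t_c=ct$. Since $k\gg\log n$, the error terms in Lemma~\ref{l:family} are $o(k^2/n)$. Up to factors $1+o(1)$, we have $\bar d_{11}=\bar d_{12}=\bar d_{22}=2k$ and $\bar d_{21}=3k/2$. This gives the stated values of $S_1$ and $S_2$.

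Because $\sum_je_j'P_\Pi e_j\le2$, \eqref{e:tau} gives $\tau_c=\pm\sqrt k\,\psi_{t_c}(2t)\{1+O(1/k)\}$. Now $\psi_{2t}(2t)\to\varphi(0)$ and $0\le\psi_t(2t)\le\varphi(t)\le n^{-2}$. Hence
\[
T_1=o(k^2/n),\qquad T_2=\pm\tfrac32\varphi(0)\sqrt{k/n}\,\{1+o(1)\}.
\]
The second term dominates $k^2/n$ because $k\ll n^{1/3}$. Theorem~\ref{t:expansion} then gives $\bar Q_1$ and $\bar Q_2$.

By Theorem~\ref{t:upper}(i), $\widehat S_c-\mathcal C_n=S_c\{1+o_p(1)\}$. Since $S_2/S_1\to149/208<1$, we have $\P(\widehat c_0=2)\to1$. The same theorem, with $q_c=1$, shows that the corrected criterion estimates $\bar Q_2-\bar Q_1$ with error $o_p(\sqrt{k/n})$. Therefore $\P(\widehat c=c^*)\to1$.
\end{proof}

\end{document}
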